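\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\tF}{\widetilde F}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$}

\title{What Reemployment Expectations Reveal:\\
\large Identification, Ranking, and Targeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stated chances of reemployment are thought to confound beliefs about offer
arrival rates, beliefs about wages, and preferences. We show that their term
structure separates them. In a continuous-time version of the search model of
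Cr\'epon, Frot and Gaillac (2026a), with nonparametric wage beliefs, the
reservation wage solves a linear differential equation whose coefficient is the
stated survival curve. Given preferences, this curve alone identifies a job
seeker's perceived arrival rate, its perceived depreciation, and her perceived
wage distribution up to her reservation wage. Reporting that wage also
identifies her discount rate. One spell per person then identifies true
depreciation and the distribution of individual biases. We also give necessary
and sufficient conditions for higher arrival rates to raise reemployment
probabilities in nonstationary search. The classical stationary condition governs
long horizons only. The condition for all horizons fails for log-normal wages
when risk aversion is at least one, so bad news can raise short-term expectations
while lowering long-term ones.
\end{abstract}

\section{Introduction}

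The expectation most often collected from the unemployed is the chance of
finding a job by a given date. It predicts reemployment and is too high on
average (Spinnewijn, 2015; Mueller, Spinnewijn and Topa, 2021). Cr\'epon, Frot
and Gaillac (2026a, CFG hereafter) elicit it at five horizons, from one month to
two years, and propose that employment services use it to decide who should
receive which information.

\medskip

The obstacle is that this expectation is the outcome of a decision problem. A
job seeker may expect a long spell because she thinks offers are rare, because
she thinks good offers are worth waiting for, or because she is patient. CFG
respond by eliciting the underlying beliefs separately and documenting their
correlation with reemployment biases. Three questions remain. Can the underlying
beliefs be recovered from reemployment expectations? Does a higher expectation
even indicate greater optimism? And can one tell who gains from a correction of
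beliefs, when true employability is unobserved? This paper answers the three
questions in CFG's model, written in continuous time and without their
log-normal restriction on perceived wages.

\medskip

Our first and main contribution is an identification theorem for a single
respondent. Let $S(t)$ be her stated chance of still being unemployed at date
$t$. Her reservation wage, in utility units, solves a nonlinear equation that
involves all of her unknown beliefs. We show that it also solves a \emph{linear}
equation in which beliefs appear only through $S$. Solving that equation gives
explicit formulas for her perceived arrival rate at every date and for her
perceived wage distribution below her current reservation wage. When benefits
expire at a known date, no answer other than $S$ is needed, and a reported
reservation wage identifies her discount rate (Theorem~\ref{thm:id}). We
characterize exactly which answers the model can generate, and show that they
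reveal nothing more about beliefs (Theorem~\ref{thm:range}).

\medskip

Our second contribution determines which horizons rank job seekers by their
optimism about arrival rates. This is the nonstationary version of a classical
question: do more offers shorten unemployment, given that they also make workers
more selective? We find that the stationary condition is necessary and
sufficient for monotonicity at long horizons (Theorem~\ref{thm:long}).
Monotonicity at all horizons is equivalent to a stronger condition
(Theorem~\ref{thm:all}). With relative risk aversion of at least one, the stronger
condition fails for \emph{every} unbounded wage distribution with finite moments
of all orders. A patient job seeker with log-normal beliefs who becomes less
confident can therefore raise her three-month expectation and lower her
long-term one. This is the pattern of revisions that CFG document and leave
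unmodeled.

\medskip

Our third contribution moves from beliefs to biases. To estimate their model, CFG
assume that beliefs rank true employability correctly, and they report that
depreciation and selection are only weakly separated. We show that both are
identified from single spells, whatever the dependence between employability and
beliefs (Theorem~\ref{thm:true}). Moreover, the proportional effect of a given
downward correction on a job seeker's true exit rate can be computed from her own
answers (Proposition~\ref{prop:corr}).

\paragraph{Organization of the paper.} After a discussion of earlier work,
Section~\ref{sec:model} sets out the model. Section~\ref{sec:id} recovers
beliefs, Section~\ref{sec:rank} compares horizons, and Section~\ref{sec:target}
turns to biases and targeting. Section~\ref{sec:concl} discusses limitations.
Proofs are in the appendices.

\section*{Related literature}

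The first related strand uses stated expectations in models of choice (Manski,
2004; Mueller and Spinnewijn, 2023). Lancaster and Chesher (1983) deduce features
of a stationary search model, person by person, from reservation wages and
expected wages. Conlon et al.\ (2018) and CFG measure beliefs about offers with
dedicated questions. Mueller, Spinnewijn and Topa (2021) use reemployment
expectations to bound heterogeneity in job finding, and estimate it under a
statistical model of the reports. To our knowledge, no earlier result recovers
beliefs about both arrival rates and wages from reemployment expectations.

\medskip

The second strand concerns identification of dynamic models. Flinn and Heckman
(1982) show that, in stationary search, offers below the reservation wage and
the arrival rate cannot be recovered without a functional form. Hotz and Miller
(1993) invert choice probabilities into values when the distribution of shocks is
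known, whereas here that distribution is the unknown. Discount factors are not
identified without further restrictions (Magnac and Thesmar, 2002; Abbring and
Daljord, 2020). The closest antecedent of Theorem~\ref{thm:range} is Heidhues and
Strack (2021). They show that an increasing hazard of completing a task before a
deadline can be rationalized under any time preference by a suitable payoff
distribution. Duration dependence is usually separated from heterogeneity through
exogenous covariates or repeated spells (Elbers and Ridder, 1982; Honor\'e,
1993). Theorem~\ref{thm:true} shares with Brinch (2007) and Bhagia (2024) the
idea of exploiting variation within the spell, but requires no independence.

\medskip

The third strand is the comparative statics of search. Burdett and Ondrich (1985)
show that the stationary exit rate rises with the arrival rate under
log-concavity, and van den Berg (1994) weakens this condition considerably. The
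nonstationary model and its declining reservation wage are due to Mortensen
(1977) and van den Berg (1990). Our change of variable in Appendix~\ref{app:rank}
uses the solution of the undiscounted selling problem, which goes back to Karlin
(1962) and Elfving (1967).

\section{Job search model and elicited expectations}\label{sec:model}

\paragraph{Model setup.} Time is continuous, the interview takes place at $t=0$,
and the discount rate is $\rho>0$. The utility function is known. We measure flow
utility relative to its level after benefits expire. Unemployment thus yields
$b(t)=b\,\mathbf 1\{t<D\}$, where $b\ge0$ and $D>0$ are known. A job yields a
flow $y$ forever, which we call its wage. Effort $\ell$ costs
$c\,\ell^{p/(p-1)}$, with $p>1$ known and $c>0$ unknown. CFG take $p=2$ and let
$c$ fall with self-confidence. We write $p=1$ for the case of fixed effort,
$\ell=1$.

\paragraph{Beliefs.} The job seeker believes that offers arrive at rate
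$\tl\,\tth^{\,t}\ell$, with $\tl>0$ and $\tth\in(0,1)$, and that their wages are
drawn from $\tF$. Offers with $y<0$ are never accepted and are not counted. We
assume only that $\tF$ is a continuous distribution function on $[0,\infty)$ with
a finite mean. Its support has endpoints $\underline y$ and
$\bar y\in(b,\infty]$. As in CFG's model, she does not anticipate revising these
beliefs.

\paragraph{Job seeker's strategy.} Her reservation wage $x(t)$ is $\rho$ times
her perceived value of unemployment. With $H(x)=\int_x^\infty(1-\tF(y))\,dy$, the
Bellman equation reads
\[
x'=\rho\,(x-b(t))-\max_{\ell}\big\{\tl\,\tth^{\,t}\ell\,H(x)-\rho c\,\ell^{p/(p-1)}\big\}.
\]
Optimal effort is $\ell(t)=[(p-1)\tl\,\tth^{\,t}H(x(t))/(p\rho c)]^{p-1}$. Hence
$x$ is the bounded solution of
\begin{equation}\label{eq:ode}
x'(t)=\rho\,(x(t)-b(t))-\kappa(t)\,G(x(t)),\qquad G=H^p/p,
\end{equation}
where
\[
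\kappa(t)=ke^{-\delta t},\qquad \delta=-p\log\tth,\qquad
k=\tl^{\,p}\Big(\frac{p-1}{p\rho c}\Big)^{p-1},
\]
and $k=\tl$ if $p=1$. The index $k$ increases with $\tl$, also when $c$ falls
with $\tl$. We refer to $(k,\delta,\tF)$ as her beliefs. At her chosen effort,
she expects offers at rate $\alpha(t)=\kappa(t)H(x(t))^{p-1}$.

\paragraph{The term structure.} Her subjective exit rate is
\[
h(t)=\alpha(t)\,\big(1-\tF(x(t))\big)=-\kappa(t)\,G'(x(t)).
\]
Her stated chance of reemployment by $t$ is $\psi_t=1-S(t)$, where
$S(t)=\exp(-\int_0^th)$. The term structure is the function $S$ on $[0,\infty)$.

\section{Recovering beliefs from the term structure}\label{sec:id}

\subsection{A linear equation for the reservation wage}

Equation \eqref{eq:ode} contains the unknown function $G$. By the envelope
theorem, however, the slope of $\kappa G$ along the optimal path is minus the
exit rate, which the respondent reports. Differentiating once therefore removes
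$G$.

\begin{prop}\label{prop:lin}
The reservation wage has strictly negative one-sided derivatives and tends to
zero. With $W(t)=e^{(\delta-\rho)t}S(t)$, it satisfies
\begin{equation}\label{eq:lin}
(Wx')'=\delta\rho\,W\,(x-b(t))\ \ \text{for }t\ne D,\qquad
x'(D+)-x'(D-)=\rho b,\qquad x(\infty)=0.
\end{equation}
\end{prop}

Given a continuous solution $x$ of \eqref{eq:lin}, define
\begin{equation}\label{eq:ZA}
Z(t)=e^{\delta t}\big[\rho(x(t)-b(t))-x'(t)\big],\qquad
A(t)=e^{\delta t}h(t)\,Z(t)^{1/p-1}.
\end{equation}
The function $Z$ is continuous, because the two jumps at $D$ cancel.

\subsection{Identification}

Part of the next theorem uses the following condition.

\medskip\noindent\textbf{Condition (K).} \emph{Benefits fall at $D$, that is,
$b>0$, and $\tF$ has a continuous density near $x(D)$. If $p=1$, this density is
positive at $x(D)$.}

\medskip\noindent With $p=2$ and a log-normal distribution truncated at the
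minimum wage, (K) holds whenever $b>0$, unless $x(D)$ is exactly the minimum
wage.

\begin{thm}\label{thm:id}
\begin{enumerate}
\item[(i)] The term structure determines perceived depreciation:
$\delta=-\lim_{t\to\infty}t^{-1}\log h(t)$.
\item[(ii)] Given $\rho$, the term structure and $x(0)$ determine the whole path
$x$, as the unique solution of \eqref{eq:lin} with that initial value. For all
$t\ge0$,
\begin{equation}\label{eq:inv}
1-\tF(x(t))=\frac{A(t)}{A(\infty)},\qquad
H(x(t))=\frac{p\,Z(t)^{1/p}}{A(\infty)},\qquad
\alpha(t)=\frac{A(\infty)}{A(t)}\,h(t),
\end{equation}
and $k=p^{1-p}A(\infty)^p$. These formulas give $\tF$ on $[0,x(0)]$ and the
perceived mean of wages above $x(0)$.
\item[(iii)] Under (K) and given $\rho$, the term structure \emph{alone}
determines $x(0)$, and hence everything in (ii).
\item[(iv)] Under (K), the term structure and $x(0)$ determine $\rho$.
\end{enumerate}
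\end{thm}

The economics is as follows. A job seeker who expects her prospects to fade plans
to lower her reservation wage until she accepts every offer. Her forecast for the
distant future reveals how often she expects offers. Her forecast for intermediate
dates reveals what share of them she expects to clear each planned threshold.
Equation \eqref{eq:lin} supplies the thresholds. Finally, the drop in benefits has
a known size, so the kink that it creates in $h$ fixes the scale of wages.

In particular, if wage beliefs are log-normal and $x(0)>\underline y$, both
log-normal parameters are identified without any question about wages.

\subsection{Testable content and stability}

\begin{thm}\label{thm:range}
Fix $\rho$. A curve $S=\exp(-\int_0^\cdot h)$ and an initial reservation wage
$x_0$ are generated by some beliefs if and only if:
\begin{enumerate}
\item[(a)] $h$ is continuous and positive, and $e^{\delta t}h(t)$ has a finite
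positive limit for some $\delta>0$;
\item[(b)] for the solution of \eqref{eq:lin} with $x(0)=x_0$, which exists and is
unique under (a), $Z$ is positive and $A$ is nondecreasing.
\end{enumerate}
If one set of beliefs generates $(S,x_0)$, another does so if and only if it has
the same $k$, the same $\delta$, and the same $H$ on $[0,x_0]$.
\end{thm}

The only feature of beliefs left open is thus how offers are spread above the
initial reservation wage, given their mass and their mean. This feature does not
affect her behavior. When $p=1$, $b=0$ and $x_0>0$, condition (b) says only that
$e^{\delta t}h(t)$ is nondecreasing, whatever $\rho$ and $x_0$. Parts (iii) and
(iv) of Theorem~\ref{thm:id} therefore need the drop in benefits.

\paragraph{Errors in the answers.} Equation \eqref{eq:lin} involves $S$ but not
its derivative. The recovery of the reservation wage path is accordingly stable.

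\begin{prop}\label{prop:stab}
Let $b=0$. Consider two job seekers with the same $\rho$ and $\delta$, and let
$n_i=-x_i'/x_i$. If $|\log S_1-\log S_2|\le\eta$ on $[0,\tau]$, then for
$t\le\tau$
\[
\Big|\log\frac{n_1(t)}{n_2(t)}\Big|\le 2\eta+
e^{-2\sqrt{\delta\rho}\,(\tau-t)}\Big|\log\frac{n_1(\tau)}{n_2(\tau)}\Big|.
\]
If the hypothesis holds on $[0,\infty)$, the bound is $2\eta$.
\end{prop}

\section{Which horizons rank job seekers?}\label{sec:rank}

Empirical work usually relies on one horizon and reads a higher answer as greater
optimism. We now ask when this reading is correct, holding $\tF$ and preferences
fixed. The results apply equally to true arrival rates under rational
expectations.

In this section we drop the functional forms for $\kappa$ and $b$. An
\emph{environment} consists of a discount rate $\rho>0$, a bounded and integrable
path $\kappa\ge0$, and a measurable benefit path with
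$0\le b(t)\le\underline y$ and $b(t)\to0$. Neither path needs to be monotone.
Consider two conditions on $[0,\bar y)$:
\begin{align}
-G'(x)\,\frac{x}{G(x)}\quad&\text{is nondecreasing},\tag{L}\label{L}\\
r(x):=-G'(x)\int_0^x\frac{du}{G(u)}\quad&\text{is nondecreasing}.\tag{M}\label{M}
\end{align}
Condition \eqref{L} says that $\mathbb E[y\mid y>x]/x$ is nonincreasing. It is
the condition for the stationary exit rate to rise with the arrival rate (see van
den Berg, 1994). It holds whenever $1-\tF$ is log-concave, because $H$ is then
log-concave (Bagnoli and Bergstrom, 2005).

\subsection{Long horizons}

\begin{thm}\label{thm:long}
Condition \eqref{L} holds if and only if, in every environment, raising the path
$\kappa$ weakly raises $\psi_\infty=\lim_{t\to\infty}\psi_t$. Under \eqref{L}, a
rise on a set of dates of positive measure strictly raises $\psi_t$ for all
sufficiently large $t$.
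\end{thm}

\subsection{All horizons}

\begin{thm}\label{thm:all}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{M} holds.
\item[(b)] In every environment, multiplying $\kappa$ by a constant greater than
one weakly raises $h(t)$ at every date.
\item[(c)] When $b=0$ and $\kappa(t)=ke^{-\delta t}$, the expectation $\psi_t$ is
nondecreasing in $k$ for all $\rho,\delta,t>0$.
\end{enumerate}
\end{thm}

Geometric depreciation is therefore already the worst case. Condition \eqref{M}
holds for uniform and exponential distributions of $y$ that start at zero, by
direct calculation. It fails for the usual specifications with risk aversion.

\begin{cor}\label{cor:twist}
Let utility have constant relative risk aversion $\gamma\ge1$. Suppose that
perceived money wages are unbounded and have finite moments of all orders. Let
$b=0$ and $\kappa(t)=ke^{-\delta t}$, and fix any $\delta>0$ and any horizon
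$t>0$.
\begin{enumerate}
\item[(i)] There are $k_1<k_2$ such that $\psi_t(k_1)>\psi_t(k_2)$ for all
sufficiently small $\rho$.
\item[(ii)] If money wages are log-normal, truncated below, then for each such
$\rho$ we also have $\psi_s(k_1)<\psi_s(k_2)$ for all sufficiently large $s$.
\item[(iii)] If $p>1$ and $c$ is held fixed, there are $k_3<k_4$ such that
initial effort is higher at $k_3$ than at $k_4$ for all sufficiently small $\rho$.
\end{enumerate}
\end{cor}

\paragraph{Interpretation.} CFG use $\gamma=2$ and log-normal wages. Parts (i)
and (ii) show that a loss of confidence can then move short-term and long-term
expectations in opposite directions. A job seeker who lowers her estimate of the
arrival rate has fewer offers left before her prospects fade. She cuts her
reservation wage so much that an early exit becomes more likely, although her
risk of never finding a job rises. The absence of downward revision at three
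months, reported by Mueller, Spinnewijn and Topa (2021) and by CFG, is thus not in
itself evidence that job seekers ignore bad news. Part (iii) shows that effort
need not rise with perceived employability, as it does in the stationary model.

\section{From beliefs to biases and targeting}\label{sec:target}

\subsection{True employability and true depreciation}

We return to the model of Section~\ref{sec:model}. Offers truly arrive at rate
$\lambda\theta^t\ell$, with wages drawn from a continuous distribution $F$ on
$[0,\infty)$. We take $F$ as known, as CFG do using vacancy data. We assume that
it has a finite mean and puts mass above $\max\{b,x(0)\}$. Let $B=\lambda/\tl>0$
be the ratio of true to perceived employability. The true exit rate is
\begin{equation}\label{eq:true}
B\,(\theta/\tth)^t\,\alpha(t)\,\big(1-F(x(t))\big).
\end{equation}
Let $I=(S,x(0),b,D,F)$ collect the information available at the interview. The
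conditional distribution of $B$ given $I$ is unrestricted, and $\theta>0$ may be
any function of $I$.

\begin{thm}\label{thm:true}
Let $p>1$, let (K) hold, and let $F$ have a continuous density near $x(D)$. Suppose
that one spell per person is followed until some date after $D$. Then $\theta$ and
the conditional distribution of $B$ given $I$ are identified. So is the
distribution of the individual reemployment bias
$\psi_t-P(T\le t\mid B,I)$ at every horizon, where $T$ is the duration of the
spell.
\end{thm}

The theorem needs no finite set of types, no moment condition, and no assumption
that beliefs rank employability. Averaging forecast errors within groups gives
mean biases. The theorem also gives, for instance, the share of true pessimists
within a group that is optimistic on average.

\subsection{Effects of correcting beliefs}

Consider an intervention that multiplies $\tl$ by a given $a\in(0,1]$. To allow for
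a loss of motivation, let it multiply $c$ by a given $m\ge1$. It may also replace
$\tF$ by $F$. Hats denote values after the intervention, so that
$\widehat k=a^pm^{1-p}k$.

\begin{prop}\label{prop:corr}
The intervention multiplies the job seeker's true exit rate at date $t$ by
\[
M(t)=\left(\frac{a\,\widehat H(\widehat x(t))}{m\,H(x(t))}\right)^{p-1}
\frac{1-F(\widehat x(t))}{1-F(x(t))}.
\]
This factor does not depend on $\lambda$ or $\theta$. It is determined by $I$ if
$\rho$ is known or (K) holds. If $b=0$ and $\tF=F$, then
\[
M(t)=\frac{h(t+s)}{a\,h(t)},\qquad s=\frac1\delta\log\frac{k}{\widehat k}.
\]
\end{prop}

\subsection{Takeaway for employment services}

CFG find that correcting optimists has an ambiguous effect, since it can lower
both selectivity and effort. Proposition~\ref{prop:corr} resolves this ambiguity
person by person. True employability determines how large a correction is
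warranted, but not the proportional effect of a correction of given size.

The last formula gives a simple rule. When $m=1$ we have $a=\tth^{\,s}$, and the
corrected job seeker does today what she had planned to do $s$ periods later. The
correction speeds up her exit exactly when her stated exit rate falls more slowly
than her perceived employability. More generally, combining $M$ with
Theorem~\ref{thm:true} gives the effect on reemployment probabilities conditional
on $I$. Experiments such as that of Cr\'epon, Frot and Gaillac (2026b) could test
predictions of this kind.

\section{Conclusion}\label{sec:concl}

One reemployment probability may not even rank job seekers by their optimism. The
whole term structure identifies every feature of their beliefs that affects their
search. Together with a reservation wage and a single spell, it also identifies
their patience and the distribution of their errors.

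\medskip

These results have limits. First, they concern exact answers at all horizons.
Perceived depreciation and the level of the arrival rate are read from the far end
of the curve, and the discount rate from its kink at exhaustion. Five horizons
will not point identify these objects without further restrictions, and we do not
develop an estimator. Second, Section~\ref{sec:id} relies on a known utility
function, an isoelastic cost of effort, and geometric perceived depreciation with
$\tth<1$. Third, anticipated learning is outside the model, and the motivational
effect $m$ must be measured separately. Finally, Corollary~\ref{cor:twist} shows
that the model can generate the observed direction of revisions, and does not
establish their size. For survey design, the results favor adding long horizons
and horizons on either side of benefit exhaustion.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
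\item Abbring, J. H. and \O. Daljord (2020). Identifying the discount factor in dynamic discrete choice models. \emph{Quantitative Economics} 11, 471--501.
\item Bagnoli, M. and T. Bergstrom (2005). Log-concave probability and its applications. \emph{Economic Theory} 26, 445--469.
\item Bhagia, D. (2024). Duration dependence and heterogeneity: Learning from early notice of layoff. arXiv:2305.17344.
\item Brinch, C. N. (2007). Nonparametric identification of the mixed hazards model with time-varying covariates. \emph{Econometric Theory} 23, 349--354.
\item Burdett, K. and J. Ondrich (1985). How changes in labor demand affect unemployed workers. \emph{Journal of Labor Economics} 3, 1--10.
\item Coddington, E. A. and N. Levinson (1955). \emph{Theory of Ordinary Differential Equations}. McGraw-Hill.
\item Conlon, J., L. Pilossoph, M. Wiswall and B. Zafar (2018). Labor market search with imperfect information and learning. NBER Working Paper 24988.
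\item Cr\'epon, B., A. Frot and C. Gaillac (2026a). Biases-informed job search guidance: Characterization, implications, and targeting support. arXiv:2608.16827.
\item Cr\'epon, B., A. Frot and C. Gaillac (2026b). Targeting support using job seekers' biases: A randomized experiment. arXiv:2608.16849.
\item Elbers, C. and G. Ridder (1982). True and spurious duration dependence: The identifiability of the proportional hazard model. \emph{Review of Economic Studies} 49, 403--409.
\item Elfving, G. (1967). A persistency problem connected with a point process. \emph{Journal of Applied Probability} 4, 77--89.
\item Flinn, C. and J. Heckman (1982). New methods for analyzing structural models of labor force dynamics. \emph{Journal of Econometrics} 18, 115--168.
\item Heidhues, P. and P. Strack (2021). Identifying present bias from the timing of choices. \emph{American Economic Review} 111, 2594--2622.
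\item Honor\'e, B. (1993). Identification results for duration models with multiple spells. \emph{Review of Economic Studies} 60, 241--246.
\item Hotz, V. J. and R. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies} 60, 497--529.
\item Karlin, S. (1962). Stochastic models and optimal policy for selling an asset. In \emph{Studies in Applied Probability and Management Science}. Stanford University Press.
\item Lancaster, T. and A. Chesher (1983). An econometric analysis of reservation wages. \emph{Econometrica} 51, 1661--1676.
\item Magnac, T. and D. Thesmar (2002). Identifying dynamic discrete decision processes. \emph{Econometrica} 70, 801--816.
\item Manski, C. F. (2004). Measuring expectations. \emph{Econometrica} 72, 1329--1376.
\item Mortensen, D. T. (1977). Unemployment insurance and job search decisions. \emph{Industrial and Labor Relations Review} 30, 505--517.
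\item Mueller, A. I. and J. Spinnewijn (2023). Expectations data, labor market, and job search. In \emph{Handbook of Economic Expectations}, 677--713.
\item Mueller, A. I., J. Spinnewijn and G. Topa (2021). Job seekers' perceptions and employment prospects: Heterogeneity, duration dependence, and bias. \emph{American Economic Review} 111, 324--363.
\item Spinnewijn, J. (2015). Unemployed but optimistic: Optimal insurance design with biased beliefs. \emph{Journal of the European Economic Association} 13, 130--167.
\item van den Berg, G. J. (1990). Nonstationarity in job search theory. \emph{Review of Economic Studies} 57, 255--277.
\item van den Berg, G. J. (1994). The effects of changes of the job offer arrival rate on the duration of unemployment. \emph{Journal of Labor Economics} 12, 478--498.
\end{list}}

\appendix

\section{Proofs for Section \ref{sec:id}}

The function $G$ is convex, nonincreasing and $C^1$. It is positive and strictly
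decreasing below $\bar y$, and tends to zero at $\bar y$. We begin with a standard
comparison result.

\begin{lem}\label{lem:comp}
Let $b(\cdot)$ and $\kappa(\cdot)$ be bounded, measurable and nonnegative, with
$\sup b<\bar y$. Then \eqref{eq:ode} has a unique bounded solution. It satisfies
$\sup x<\bar y$ and
\begin{equation}\label{eq:int}
x(t)=\int_t^\infty e^{-\rho(s-t)}\big[\rho b(s)+\kappa(s)G(x(s))\big]\,ds\ \ge0.
\end{equation}
If $\bar x$ is bounded, locally absolutely continuous, and satisfies
$\bar x'\le\rho(\bar x-b)-\kappa G(\bar x)$ almost everywhere, then $\bar x\ge x$.
In particular, $x$ is nondecreasing in the paths $b$ and $\kappa$.
\end{lem}

\noindent\emph{Proof.} Choose $K\in(0,\bar y)$ with
$\rho(K-\sup b)\ge G(K)\sup\kappa$. The solution on $[0,N]$ with terminal value
zero stays in $[0,K]$ and increases with $N$. Its limit is a bounded solution, and
variation of constants gives \eqref{eq:int}. Wherever $x>\bar x$ we have
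$(x-\bar x)'\ge\rho(x-\bar x)$, so a positive gap would grow without bound. This
proves the comparison, and with it uniqueness. \done

\subsection{Proof of Proposition \ref{prop:lin}}

Put $q=-x'$ and $z=\kappa G(x)$. The function $z$ is continuous and positive, and
$z=q+\rho(x-b(t))$ by \eqref{eq:ode}. Hence $q(D-)=q(D+)+\rho b$. For $t\ne D$,
differentiating and using $h=-\kappa G'(x)$ gives
\begin{equation}\label{eq:sys}
z'=hq-\delta z,\qquad q'=(\rho+h)q-\delta z.
\end{equation}
Substituting for $z$ in the second equation yields
$q'+(\delta-\rho-h)q=-\delta\rho(x-b(t))$. Since $W'/W=\delta-\rho-h$, this is the
differential equation in \eqref{eq:lin}.

For $s>0$, the path $x(\cdot+s)$ solves \eqref{eq:ode} with smaller $b$ and
$\kappa$. Lemma~\ref{lem:comp} then shows that $x$ is nonincreasing, so $q\ge0$. If
$q(t+)=0$ at some date, \eqref{eq:sys} would make $q$ negative just afterwards.
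Hence $q(t+)>0$ for all $t$, and $q(D-)\ge q(D+)>0$. Finally, \eqref{eq:int} gives
$0<x(t)\le G(0)\kappa(t)/(\rho+\delta)$ for $t\ge D$. \done

\subsection{Proof of Theorem \ref{thm:id}}

The proof has four steps.

\step{Step 1: Solutions of the linear problem.} This step assumes only that
$\delta>0$ and that $h$ is continuous and integrable. The homogeneous equation is
\[
x''+(\delta-\rho-h)x'-\delta\rho x=0.
\]
It is an integrable perturbation of a constant-coefficient equation with distinct
roots $-\delta$ and $\rho$. By Levinson's theorem (Coddington and Levinson, 1955,
Chapter 3, Theorem 8.1), it has solutions $U$ and $U_+$ with
\[
e^{\delta t}(U,U')\to(1,-\delta),\qquad e^{-\rho t}(U_+,U_+')\to(1,\rho).
\]
The solutions that tend to zero are therefore the multiples of $U$.

We have $U>0$ and $U'<0$ on $[0,\infty)$. Both inequalities hold for large $t$. If
they hold on $(t_0,\infty)$, then $U$ is decreasing and $WU'$ is increasing there,
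so they hold strictly at $t_0$ as well.

Let $x_*$ be the solution of \eqref{eq:lin} that vanishes on $[D,\infty)$. It is
obtained by solving backward from $x_*(D)=0$ and $x_*'(D-)=-\rho b$. The solutions
of \eqref{eq:lin} are exactly the functions $x_*+CU$ with $C\in\mathbb R$. Since
$U(0)>0$ and $U'(D)<0$, each value of $x(0)$, and each value of $x'(D+)$,
corresponds to exactly one solution.

\step{Step 2: Parts (i) and (ii).} Since $x(t)\to0$ and $\tF(0)=0$,
\[
e^{\delta t}h(t)=kH(x(t))^{p-1}\big(1-\tF(x(t))\big)\to kH(0)^{p-1}>0.
\]
This proves (i) and shows that $h$ is integrable. Step 1 then gives uniqueness of
$x$. By \eqref{eq:ode}, $Z=kH(x)^p/p$, so
$A=k^{1/p}p^{1-1/p}(1-\tF(x))$. Hence $A(\infty)=k^{1/p}p^{1-1/p}$, and the stated
formulas follow. As $t$ varies, $x(t)$ covers $(0,x(0)]$. The mean of wages above
$x(0)$ is $x(0)+H(x(0))/(1-\tF(x(0)))$.

\step{Step 3: Part (iii).} Under (K), $G$ is $C^2$ near $x(D)$. With $\widetilde f$
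the density of $\tF$,
\[
G''=(p-1)H^{p-2}(1-\tF)^2+H^{p-1}\widetilde f>0\quad\text{at }x(D).
\]
The known function $g(t)=e^{\delta t}h(t)=-kG'(x(t))$ satisfies $g'=kG''(x)q$ on
each side of $D$. Therefore
\begin{equation}\label{eq:R}
R:=\frac{g'(D-)}{g'(D+)}=1+\frac{\rho b}{q(D+)},\qquad\text{so}\qquad
q(D+)=\frac{\rho b}{R-1}.
\end{equation}
By Step 1, this determines $x$.

\step{Step 4: Part (iv).} Suppose that two job seekers satisfying (K) have the same
term structure, with $\rho_1<\rho_2$. They share $h$, $\delta$ and $R$. We show
that $x_2(0)>x_1(0)$.

After $D$, the rate $n=q/x>0$ tends to $\delta$ by Step 1. The homogeneous equation
gives
\begin{equation}\label{eq:ric}
(\log n)'=n-\delta\rho/n-\delta+\rho+h.
\end{equation}
Thus $\nu_i=\rho_i/n_i$ tends to $\rho_i/\delta$ and satisfies
\[
(\log\nu_i)'=\delta\nu_i+\delta-h-\rho_i(1+1/\nu_i).
\]
We have $\nu_2>\nu_1$ for large $t$. At any date where $\nu_1=\nu_2$, the right
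derivative of $\log(\nu_2/\nu_1)$ is negative, so there can be no last such date.
Hence $\nu_2(D+)>\nu_1(D+)$. By \eqref{eq:R}, $x_i(D)=\nu_i(D+)\,b/(R-1)$, so
$x_2(D)>x_1(D)$. Put $\zeta_i=z_i/\rho_i$. Then $\zeta_i(D)=x_i(D)+b/(R-1)$, so
$\zeta_2(D)>\zeta_1(D)$ too.

Before $D$ we have $x_i'=-\rho_i(\zeta_i-x_i+b)$ and, by \eqref{eq:sys},
$\zeta_i'=(h-\delta)\zeta_i-h(x_i-b)$. The differences $\Delta x=x_2-x_1$ and
$\Delta\zeta=\zeta_2-\zeta_1$ therefore satisfy
\[
(\Delta\zeta)'-(h-\delta)\Delta\zeta=-h\,\Delta x,\qquad
(\Delta x)'-\rho_2\Delta x=-\rho_2\Delta\zeta-(\rho_2-\rho_1)\,q_1/\rho_1.
\]
If both differences are positive on $(t_0,D]$, both right-hand sides are negative
there. Multiplying by integrating factors shows that both differences are also
positive at $t_0$. They are thus positive on $[0,D]$, and $x_2(0)>x_1(0)$. \done

\subsection{Proof of Theorem \ref{thm:range}}

\step{Step 1: Necessity and the identified set.} Necessity follows from Step 2 of
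the previous proof. Theorem~\ref{thm:id} also shows that beliefs generating the
same pair share $k$, $\delta$ and $H$ on $[0,x_0]$. Conversely, the path $x$ stays
in $[0,x_0]$. It therefore solves \eqref{eq:ode} under any beliefs that share these
objects, and it yields the same $h$.

\step{Step 2: The candidate path decreases.} Assume (a) and (b). By Step 1 of the
previous proof, $x=x_*+CU$ for a unique $C$. Put $q=-x'$ and $z=e^{-\delta t}Z$.
Reversing the algebra in the proof of Proposition~\ref{prop:lin} shows that
\eqref{eq:sys} holds. After $D$ we have $z=C(\rho U-U')$, so $C>0$, $q>0$, and
$Z(\infty)=C(\rho+\delta)$. Before $D$, \eqref{eq:sys} shows that $e^{-\rho t}Sq$ is
decreasing, and $q(D-)>0$. Hence $q>0$ everywhere, and $x$ maps $[0,\infty)$
bijectively onto $(0,x_0]$. Also, $0<A(\infty)<\infty$.

\step{Step 3: Construction of beliefs.} Define $\tF$ and $H$ on $(0,x_0]$ by the
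first two formulas in \eqref{eq:inv}. Then $\tF$ is continuous and nondecreasing,
with $\tF(0+)=0$ and $\tF(x_0)<1$. By \eqref{eq:sys}, $Z'=-e^{\delta t}h\,x'$, and
this gives $H'=-(1-\tF)$. Extend $\tF$ above $x_0$ by an exponential tail chosen so
that $\int_{x_0}^\infty(1-\tF)=H(x_0)$. Then $H$ is the integrated tail of $\tF$.

With $k=p^{1-p}A(\infty)^p$ we obtain $Z=kG(x)$, so $x$ is the bounded solution of
\eqref{eq:ode}. Differentiating $Z=kG(x)$ gives $h=-\kappa G'(x)$. These beliefs
generate $(S,x_0)$. \done

\subsection{Proof of Proposition \ref{prop:stab}}

With $b=0$, equation \eqref{eq:ric} holds on $[0,\infty)$. The function
$w\mapsto e^w-\delta\rho e^{-w}$ has derivative at least $2\sqrt{\delta\rho}$. Hence
$d=\log(n_1/n_2)$ satisfies $d'=\beta d+h_1-h_2$ for a locally bounded function
$\beta\ge2\sqrt{\delta\rho}$. Integrating,
\[
d(t)=e^{-\int_t^\tau\beta}d(\tau)-\int_t^\tau e^{-\int_t^s\beta}\,(h_1-h_2)(s)\,ds.
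\]
The weight in the integral is positive and decreases from one. By the second mean
value theorem, the integral equals $\int_t^\xi(h_1-h_2)$ for some
$\xi\in[t,\tau]$, which is at most $2\eta$ in absolute value. For the last claim,
$d(\tau)\to0$ because both rates tend to $\delta$. \done

\section{Proofs for Section \ref{sec:rank}}\label{app:rank}

Write $\Psi=-G'/G$ and let $\mu>\underline y$ be the mean of $\tF$. On
$[0,\underline y]$ we have $H(x)=\mu-x$ and $\Psi(x)=p/(\mu-x)$. In every
environment, $x(t)\to0$ by \eqref{eq:int}.

\subsection{Proof of Theorem \ref{thm:long}}

\step{Step 1: An identity.} By \eqref{eq:ode},
$(\log G(x))'=h-\rho(x-b)\Psi(x)$. Integrating,
\begin{equation}\label{eq:S}
S(t)=\frac{G(x(0))}{G(x(t))}\,
\exp\Big(-\rho\int_0^t\big(x(s)-b(s)\big)\Psi(x(s))\,ds\Big).
\end{equation}

\step{Step 2: Sufficiency.} Fix $b\in[0,\underline y]$. Under \eqref{L}, the map
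$x\mapsto(x-b)\Psi(x)$ is nondecreasing on $[0,\bar y)$. Indeed, below $b$ it equals
$p(x-b)/(\mu-x)$. Above $b$ it is the product of the nonnegative, nondecreasing
functions $1-b/x$ and $x\Psi(x)$.

If $\kappa_2\ge\kappa_1$, then $x_2\ge x_1$ by Lemma~\ref{lem:comp}. Both paths
tend to zero, and $S_i(\infty)>0$ because $\kappa_i$ is integrable. Hence
\eqref{eq:S} gives
\[
\frac{S_2(\infty)}{S_1(\infty)}\le\frac{G(x_2(0))}{G(x_1(0))}\le1.
\]
The gap $d=x_2-x_1\ge0$ satisfies $d'=\beta d-(\kappa_2-\kappa_1)G(x_2)$ for a
bounded function $\beta$, and $G(x_2)>0$. If $\kappa_2>\kappa_1$ on a set of
positive measure, then $d(0)=0$ would force $d$ to become negative. So $d(0)>0$ and
$S_2(\infty)<S_1(\infty)$.

\step{Step 3: Necessity.} Suppose that $0<u<v<\bar y$ and $u\Psi(u)>v\Psi(v)$. Take
$b=0$. For $w\in\{u,v\}$, let $\kappa_w=\rho w/G(w)$ on $[0,N]$ and $\kappa_w=0$
afterwards, so that $\kappa_v\ge\kappa_u$. Read backward from $x(N)=0$, the
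reservation wage solves an autonomous equation and increases to its unique rest
point $w$. Thus $-\log S_w(\infty)=N(\rho w\Psi(w)+o(1))$ as $N\to\infty$. For
large $N$, the higher path has the lower $\psi_\infty$. \done

\subsection{Proof of Theorem \ref{thm:all}}

\step{Step 1: A change of variable.} The map $x\mapsto\int_0^xdu/G(u)$ sends
$[0,\bar y)$ onto $[0,\infty)$, because $G$ is bounded and Lipschitz there and
vanishes at $\bar y$. Let $X$ be its inverse. Then $X$ is $C^2$, and
\[
X'=G(X),\qquad -\sigma X''(\sigma)/X'(\sigma)=r(X(\sigma)).
\]
Write $x(t)=X(\sigma(t))$ and $\Phi_b=(X-b)/X'$. Equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:sigma}
\sigma'=\rho\,\Phi_{b(t)}(\sigma)-\kappa,\qquad\text{and}\qquad
h=\kappa\,\frac{r(X(\sigma))}{\sigma}\ \text{ when }\sigma>0.
\end{equation}

\step{Step 2: Under (a), $\Phi_b(\sigma)/\sigma$ is nondecreasing for each
$b\in[0,\underline y]$.} For $b=0$, this follows from
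\[
\frac{X(\sigma)}{\sigma X'(\sigma)}=\int_0^1\frac{X'(u\sigma)}{X'(\sigma)}\,du
=\int_0^1\exp\Big(\int_u^1r(X(v\sigma))\,\frac{dv}{v}\Big)du.
\]
Where $X\ge b$, multiply this function by the nonnegative, nondecreasing factor
$1-b/X$. Where $X<b$, the derivative of $\Phi_b(\sigma)/\sigma$ has the sign of
\[
\sigma X'-(b-X)(r-1),
\]
with $r=r(X)$. In this region $\sigma X'=r/\Psi(X)=r(\mu-X)/p$. Moreover
$r-1\le r/p$. This is clear for $p=1$, and for $p>1$ it follows from
\[
r=p(\mu-X)^{p-1}\int_0^X(\mu-u)^{-p}\,du\le\frac{p}{p-1}.
\]
Since $0<b-X\le\mu-X$, the derivative is nonnegative.

\step{Step 3: (a) implies (b).} Let $a>1$, and let $\sigma_a$ and $h_a$ correspond
to $a\kappa$. Step 2 gives $a\Phi_b(\sigma)\le\Phi_b(a\sigma)$ for $\sigma>0$, and
by continuity for $\sigma=0$. Hence
$(a\sigma)'\le\rho\Phi_{b(t)}(a\sigma)-a\kappa$. Lemma~\ref{lem:comp}, applied to
the bounded function $X(a\sigma)$, gives $\sigma_a\le a\sigma$. It also gives
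$\sigma\le\sigma_a$. Where $\sigma>0$,
\[
h_a=a\kappa\,\frac{r(X(\sigma_a))}{\sigma_a}\ge\kappa\,\frac{r(X(\sigma))}{\sigma}=h.
\]
Where $\sigma=0$, we have $\sigma_a=0$ and $h_a=ah$. Clearly (b) implies (c).

\step{Step 4: (c) implies (a).} Let $b=0$ and $\kappa(t)=ke^{-\delta t}$.
Integrating \eqref{eq:sigma},
\[
\sigma(t)=\frac{\kappa(t)}{\delta}-\rho\int_t^\infty\frac{x(s)}{G(x(s))}\,ds.
\]
Thus $\sigma\le\kappa/\delta$, so that $G(x)\ge G(X(k/\delta))>0$ and
$x\le G(0)\kappa/\delta$. The integral is therefore bounded uniformly in $\rho$ and
$t$, and $\sigma\to\kappa/\delta$ uniformly as $\rho\to0$. By \eqref{eq:sigma} and
\eqref{eq:S},
\begin{equation}\label{eq:limit}
\lim_{\rho\to0}S(t)=\exp\Big(-\delta\int_0^tr\big(X(ke^{-\delta s}/\delta)\big)\,ds\Big)
=\frac{X'(k/\delta)}{X'(ke^{-\delta t}/\delta)}.
\end{equation}
Under (c), the integral in \eqref{eq:limit} is nondecreasing in $k$. Dividing it by
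$t$ and letting $t\to0$ shows that $r(X(k/\delta))$ is nondecreasing in $k$, which
is (a). \done

\subsection{Proof of Corollary \ref{cor:twist}}

\step{Step 1: Tails.} Let $w$ be the money wage. If $\gamma=1$, then $y$ equals
$\log w$ up to a constant. So $\bar y=\infty$, and Markov's inequality gives
$G(x)=O(e^{-Nx})$ for every $N$. If $\gamma>1$, then
$\bar y-y=w^{1-\gamma}/(\gamma-1)$. So $\bar y<\infty$ and
$G(x)=O((\bar y-x)^N)$ for every $N$.

In both cases,
\begin{equation}\label{eq:inf}
\inf_{\sigma\ge1}\sigma X'(\sigma)=0.
\end{equation}
Otherwise $X'(\sigma)\ge c_0/\sigma$ for some $c_0>0$ and all $\sigma\ge1$. Then
$X(\sigma)\ge c_0\log\sigma$, so $\bar y=\infty$ and $G(x)\ge c_0e^{-x/c_0}$ for
large $x$. This contradicts both cases.

\step{Step 2: Part (i).} Put $L=e^{\delta t}$ and $G_j=X'(L^j)=G(X(L^j))$ for
$j\ge0$. By \eqref{eq:limit}, the limit of $S(t)$ at $k=\delta L^{j+1}$ is
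$G_{j+1}/G_j$. It suffices to show that this ratio strictly increases at some $j$.
Suppose instead that it is nonincreasing.

If the ratio is always at least $1/L$, then $G_j\ge G_0L^{-j}$. Since $X'$ is
decreasing, this contradicts \eqref{eq:inf}. Hence there is $\eta>0$ such that the
ratio is at most $L^{-1-\eta}$ for all large $j$. For such $j$, and constants $C_i$
that do not depend on $j$, we have $L^j\le C_1G_j^{-1/(1+\eta)}$ and
\[
\bar y-X(L^j)=\int_{L^j}^\infty X'\le\sum_{i\ge j}L^{i+1}G_i\le C_2L^jG_j
\le C_3\,G_j^{\eta/(1+\eta)}.
\]
So $\bar y<\infty$, and $G(x)\ge C_4(\bar y-x)^{1+1/\eta}$ with $C_4>0$ along a
sequence $x\to\bar y$. This contradicts Step 1.

\step{Step 3: Parts (ii) and (iii).} For $\gamma\ge1$, $\log w$ is a convex
increasing function of $y$. The survival function of a normal variable truncated
below is log-concave and nonincreasing. Hence $1-\tF$ is log-concave, \eqref{L}
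holds, and Theorem~\ref{thm:long} gives (ii).

For (iii), the first-order condition for effort gives
$\rho c\,\ell(0)^{p/(p-1)}=(p-1)\,kG(x(0))$. As $\rho\to0$, $kG(x(0))$ tends to
$kX'(k/\delta)$. This limit is positive, and by \eqref{eq:inf} it is not
nondecreasing in $k$. \done

\section{Proofs for Section \ref{sec:target}}

\subsection{Proof of Theorem \ref{thm:true}}

\step{Step 1: A known kink.} Condition on $I$. By Theorem~\ref{thm:id}, $\tth$ and
the positive continuous function $J(t)=\alpha(t)(1-F(x(t)))$ are known. Let $f$ be
the density of $F$. On each side of $D$,
\[
(\log J)'=-\delta+\Big[(p-1)\frac{1-\tF(x)}{H(x)}+\frac{f(x)}{1-F(x)}\Big]q.
\]
The bracket is continuous and positive at $D$, while $q$ jumps by $-\rho b$. Hence
$J$ is not differentiable at $D$.

\step{Step 2: Depreciation.} Suppose that two specifications, indexed by $i=1,2$,
give the same conditional distribution of observed spells. Let $\mathcal L_i$ be the
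conditional Laplace transform of $B$, and put
$\Lambda_i(t)=\int_0^t(\theta_i/\tth)^sJ(s)\,ds$. By \eqref{eq:true},
$\mathcal L_1(\Lambda_1(t))=\mathcal L_2(\Lambda_2(t))$ during follow-up. Each
$\mathcal L_i$ is smooth on $(0,\infty)$ with a negative derivative. So near $D$ we
have $\Lambda_1=\phi(\Lambda_2)$, where $\phi=\mathcal L_1^{-1}\circ\mathcal L_2$ is
smooth and $\phi'>0$. Differentiating gives
\[
(\theta_1/\theta_2)^t=\phi'(\Lambda_2(t)).
\]
If $\theta_1\ne\theta_2$, then $t=\omega(\Lambda_2(t))$ for the smooth function
$\omega=\log\phi'/\log(\theta_1/\theta_2)$. Differentiating again gives
$1=\omega'(\Lambda_2(t))\,(\theta_2/\tth)^tJ(t)$. As $\Lambda_2$ is $C^1$, so is $J$
near $D$, contrary to Step 1. Hence $\theta_1=\theta_2$.

\step{Step 3: Heterogeneity.} Now $\Lambda_1=\Lambda_2$, so the two Laplace
transforms agree on an interval. The two distributions of $B$ therefore coincide.
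The individual bias equals $\exp(-B\Lambda_1(t))-S(t)$, a known function of $B$ and
$I$. \done

\subsection{Proof of Proposition \ref{prop:corr}}

The true exit rate is $\lambda\theta^t\ell(t)(1-F(x(t)))$. The expression for
optimal effort gives the formula for $M$.

Theorem~\ref{thm:id} determines $\rho$, $k$, $\delta$, $x$, and $H$ on $[0,x(0)]$.
If $\tF$ is replaced by $F$, then $\widehat H$ is known and \eqref{eq:ode}
determines $\widehat x$. Otherwise $\widehat H=H$ and $\widehat k\le k$, so
$0\le\widehat x\le x\le x(0)$ by Lemma~\ref{lem:comp}. The path $\widehat x$ then
solves the same equation under all beliefs compatible with $I$, and is determined
by uniqueness.

Finally, let $b=0$ and $\tF=F$. Then $\widehat\kappa(t)=\kappa(t+s)$, so
$\widehat x(t)=x(t+s)$ and $\widehat h(t)=h(t+s)$. The true exit rate is
$B(\theta/\tth)^th(t)$ before the intervention and
$(B/a)(\theta/\tth)^t\,\widehat h(t)$ after it. Their ratio is the stated
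expression. \done

\end{document}
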